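# The exact trade-off between nominal and global regret in distributed online optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that solves an online convex optimisation problem can be judged in two ways. The nominal regret evaluates each local loss at the decision of the node that owns it. The global regret evaluates all losses at the decision of one node. This paper determines which pairs of values can be guaranteed together. Consider $n$ nodes, graph diameter $\Delta$, horizon $T$ and convex losses. For every $A$ between a constant and $\Delta$, nominal regret $n\sqrt{AT}$ is attainable on every connected graph together with global regret $O\big(n\sqrt{\Delta T\log(e\Delta/A)}\big)$. A matching lower bound holds for all algorithms on paths, cycles, grids and every other graph with two large distant parts. Hence the two regrets cannot both be optimal, and optimal nominal regret costs a factor of order exactly $\sqrt{\log\Delta}$ in global regret. For strongly convex losses the conflict disappears: the rates $O(n\log T)$ and $O(n\Delta\log T)$ hold together. All upper bounds come from a deterministic conditional gradient algorithm with one local linear optimisation per node and round. A variant controls every assignment of losses to decision makers at once, and charges each loss according to its distance from the deciding node.

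## 1 | INTRODUCTION

In distributed optimisation, the nodes of a network minimise a sum of functions. Each node knows one summand and talks only to its neighbours. In tracking, estimation and learning from data streams, the summands change over time and are revealed after the decisions are made. Performance is then measured by regret against the best fixed decision.

Two regrets are natural here. The nominal regret counts the losses that the nodes actually suffer. The global regret asks whether the decisions of any single node would have served the whole network. Shen, Li, Fang and Dong [1] emphasised that the first can be small while the nodes disagree badly, and they sought one algorithm that controls both. Hsieh et al. [2] bound two analogous quantities for delayed dual averaging. Zhao et al. [3] study how communication affects a regret of nominal type.

Each regret is well understood on its own. Isolated nodes attain the optimal nominal rates, which are $n\sqrt T$ for convex losses and $n\log T$ for strongly convex losses [4, 5]. Bounds on the global regret go back to [6, 7]. For a mixing matrix with spectral gap $1-\sigma_2$, Wan et al. [8] improved them to
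$$O\big(n(1-\sigma_2)^{-1/4}\sqrt{T\log n}\big)\quad\text{and}\quad O\big(n(1-\sigma_2)^{-1/2}\log n\log T\big).$$
They also proved nearly matching lower bounds, and [9] extends the upper bounds to compressed messages. These algorithms freeze their decisions while information crosses the network, which makes their nominal regret grow with the network delay. To our knowledge, it was not known how much of this loss is unavoidable.

The cost of projections is a second concern. Conditional gradient methods replace them by linear optimisation. On general sets, distributed versions have regret of order $T^{3/4}$, or about $T^{2/3}$ under strong convexity [8, 10, 11], and the first exponent cannot be improved [12]. For a single learner, the local linear optimisation oracle of Garber and Hazan [13] restores the optimal rates. That oracle was brought to networks in [1], where $O(\log T)$ bounds are stated for both regrets. The argument there treats one function as both $\mu(t+T_0)$-strongly convex and $(G+2\mu D)$-Lipschitz on the feasible set. This is impossible for large $t$, so we use none of its estimates.

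This paper makes three contributions.

1. We find the trade-off between the two regrets for convex losses, up to constant factors (Theorems 1, 4 and 5). On graphs with two large distant parts, optimal global regret forces the nominal regret to exceed its optimum by a factor of order $\sqrt\Delta$. Giving up a factor $\sqrt{\log\Delta}$ in global regret removes this excess, and no smaller order suffices.
2. For strongly convex losses we attain both optimal logarithmic rates together, without smoothness (Theorem 2). The oracle parameter is added to the diameter and does not multiply it.
3. We control all $n^n$ assignments of losses to decision makers with one algorithm (Theorem 3). The bound involves only the distances used by the assignment and the logarithms of the corresponding ball sizes.

Section 2 gives the model and the algorithm. Section 3 proves the upper and lower bounds. Section 4 compares them with earlier guarantees, and Section 5 concludes.

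*Notations and Terminologies:* We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean, and $x^{(b)}$ is coordinate $b$ of $x$. Logarithms are natural. The relation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. For $B,r\ge1$ we put
$$\ell_B(r)=B+r\log(e+r/B).$$

## 2 | PROBLEM STATEMENT AND ALGORITHM

### 2.1 | Distributed online convex optimisation

The nodes $V=[n]$ form an undirected graph with hop distance $\operatorname{dist}(i,j)$ and diameter $\Delta$. They share a convex set $\mathcal K\subset\mathbb R^d$. Each round $t\in[T]$ has three stages:

1. Every node $i$ plays a point $x_{i,t}\in\mathcal K$.
2. A convex loss $f_{i,t}$ is revealed to node $i$.
3. Neighbours exchange one message.

Thus $f_{i,t}$ cannot influence a decision of a node $j\ne i$ before round $t+\operatorname{dist}(i,j)$. The graph and the horizon are known in advance.

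### 2.2 | Regret

Let $x^*$ minimise $\sum_{t,i}f_{i,t}$ over $\mathcal K$. For a map $\pi:V\to V$, called an *assignment*, define
$$R^\pi(T)=\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(x_{\pi(i),t})-f_{i,t}(x^*)\big).$$
The *nominal regret* $R(T)$ is the case $\pi(i)=i$. The *global regret* $R^j(T)$ of node $j$ is the case $\pi\equiv j$.

*Remark 1.* Other assignments describe intermediate demands. For example, if $\pi(i)$ is a neighbour of $i$, then $R^\pi$ measures how well the nodes could stand in for their neighbours.

### 2.3 | A conditional gradient algorithm for both regrets

**Definition 1** (Local linear optimisation oracle [13]). An oracle with parameter $\rho\ge1$ takes $x\in\mathcal K$, $r>0$ and $g\in\mathbb R^d$. It returns a point $p=\mathrm{LLOO}(x,r,g)\in\mathcal K$ such that $\|p-x\|\le\rho r$, and $\langle g,p\rangle\le\langle g,y\rangle$ for all $y\in\mathcal K$ with $\|y-x\|\le r$.

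Exact minimisation over the intersection of $\mathcal K$ with the ball gives $\rho=1$ on every set. On a polytope, one ordinary linear optimisation suffices, with $\rho$ depending on the polytope [13].

The algorithm has two layers: a local learner at each node, and a coupling between the learners. Below, $D$ is the diameter of $\mathcal K\ni0$, $G$ bounds the subgradients, and $\mu\ge0$ is the modulus of strong convexity.

**The local learner.** Fix an integer $B$ with $12\rho^2\le B\le T$. Split the rounds into $N=\lceil T/B\rceil$ blocks. Block $b$ has length $B_b$, which equals $B$ except possibly for $b=N$.

The learner outputs a single point $\zeta_b$ throughout block $b$. In that block it receives vectors $v_t$, whose sum we call $q_b$. It maintains a quadratic $H_b$ with Hessian $M_bI$, together with a number $\lambda_b$. Put $\Gamma=33GB$.

If $\mu>0$, we use the approximate leader of [4]:
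$$H_1(x)=\tfrac{\mu B}2\|x\|^2,\qquad H_{b+1}(x)=H_b(x)+\langle q_b,x\rangle+\tfrac{\mu B_b}2\|x-\zeta_b\|^2,\qquad\lambda_b=\Gamma+\mu BD.\tag{1}$$

If $\mu=0$, put $\gamma=1/160$. For each scale $k=0,\dots,\lfloor\log_2\sqrt N\rfloor$ we keep a fixed radius, a mass and an anchor:
$$\theta_k=2^kD/\sqrt N,\qquad m_{k,1}=2^{-k}\Gamma\sqrt N/D,\qquad c_{k,1}=0.$$
The quadratic is
$$H_b(x)=\sum_{s<b}\langle q_s,x\rangle+\Psi_b(x),\qquad\Psi_b(x)=\sum_km_{k,b}\Big(\tfrac{1+\gamma}2\|x\|^2-\tfrac\gamma2\|x-c_{k,b}\|^2\Big),\tag{2}$$
so that $M_b=\sum_km_{k,b}$.

Scale $k$ *resets* in block $b$ if $\|\zeta_b-c_{k,b}\|\ge\theta_k$. In that case $c_{k,b+1}=\zeta_b$, and otherwise $c_{k,b+1}=c_{k,b}$. With $\delta_{k,b}=\|c_{k,b+1}-c_{k,b}\|$, set
$$m_{k,b+1}=m_{k,b}\Big(1+\frac{\gamma\theta_k\delta_{k,b}}{4D^2}\Big),\qquad J_b=\sum_km_{k,b}\delta_{k,b},\qquad\lambda_b=\Gamma+2\gamma J_b.\tag{3}$$

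> **ALGORITHM 1** Local learner
>
> Set $\zeta_1=0$ and $F_1=0$. For $b=1,\dots,N$:
>
> 1. Set $y=\zeta_b$, and number the rounds of block $b$ by $l=0,1,\dots$
> 2. In each such round $t$, output $z_t=\zeta_b$ and receive $v_t$. If $F_b>0$, update
> $$y\leftarrow y+\frac{\mathrm{LLOO}(y,r_l,\nabla H_b(y))-y}{2\rho^2},\qquad r_l=\frac{F_b}{M_b}\Big(1-\frac1{4\rho^2}\Big)^{l/2}.$$
> 3. At the end of the block, set $\zeta_{b+1}=y$. Form $H_{b+1}$ and $\lambda_b$, and set $F_{b+1}=F_b/2+2\lambda_b$.

**The coupling.** Node $i$ runs its own copy of Algorithm 1, with outputs $z_{i,t}$. The copies interact through a set of *hubs*. Each node $i$ and hub $j$ have an integer delay $\tau_{ij}\ge1$ and a prior weight $p_{ij}>0$, where $\sum_jp_{ij}\le1$. Node $i$ maintains weights $w_{ij,t}$. By convention, $z_{i,t}=0$ and $w_{ij,t}=p_{ij}$ for $t\le1$.

For $t\ge1$, hub $j$ uses the delayed data $\hat z_{ij,t}=z_{i,t-\tau_{ij}}$ and $\hat w_{ij,t}=w_{ij,t-\tau_{ij}}$ to form
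$$\bar x_{j,t}=\frac{\sum_i\hat w_{ij,t}\hat z_{ij,t}}{\sum_i\hat w_{ij,t}},\qquad a_{ij,t}=\|\hat z_{ij,t}-\bar x_{j,t}\|,\qquad e_{ij,t}=\frac{\hat z_{ij,t}-\bar x_{j,t}}{a_{ij,t}},\tag{4}$$
$$\bar e_{j,t}=\frac{\sum_i\hat w_{ij,t}e_{ij,t}}{\sum_i\hat w_{ij,t}},\qquad\varphi_{ij,t}=\hat w_{ij,t}(e_{ij,t}-\bar e_{j,t}).\tag{5}$$
Here $e_{ij,t}=0$ if $a_{ij,t}=0$. For $t\le0$ we put $a_{ij,t}=0$ and $\varphi_{ij,t}=0$.

We use two configurations.

* **Tree mode.** There is one hub, and we omit its index. All nodes have delay $\tau=2\Delta$ and prior $p=\min\{1,B/\tau\}$. Node $i$ plays $z_{i,t}$ if $\sum_{s\le t}\|z_{i,s}-\bar x_s\|\le2U$, and plays $\bar x_t$ otherwise. The number $U$ is given explicitly in (12).
* **All-pairs mode.** Every node is a hub. We take $\tau_{ij}=1+\operatorname{dist}(i,j)$ and $p_{ij}=1/(2n_{ij}^3)$, where $n_{ij}$ is the number of nodes within distance $\operatorname{dist}(i,j)$ of $i$. Node $j$ plays $\bar x_{j,t}$.

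> **ALGORITHM 2** Round $t$ at node $i$
>
> 1. Obtain $z_{i,t}$ from Algorithm 1, and play $x_{i,t}$ as the mode prescribes.
> 2. Compute a subgradient $g_{i,t}$ of $f_{i,t}$ at $z_{i,t}$.
> 3. Pass $v_{i,t}=g_{i,t}+8G\sum_j\varphi_{ij,t-\tau_{ij}}$ to Algorithm 1.
> 4. With $\eta_{ij,t}=\|z_{i,t}-z_{i,t-2\tau_{ij}}\|$, set
> $$w_{ij,t+1}=w_{ij,t}\exp\Big(\frac{a_{ij,t-\tau_{ij}}-32\eta_{ij,t}-\beta_{i,t}}{100\tau_{ij}D}\Big).$$
> Here $\beta_{i,t}\ge0$ is the smallest number for which $\sum_jw_{ij,t+1}\le1$.

Both modes respect the communication model. In tree mode, a sum can be collected and broadcast along a breadth-first tree in $2\Delta$ rounds. Hence all nodes know $\bar x_t$ at the start of round $t$, and $\bar e_t$ at the start of round $t+\tau$. With pipelining, a message holds at most two vectors and one scalar.

In all-pairs mode, the quantities $z,w,\bar x,\bar e$ are relayed along shortest paths. A message then holds $O(n)$ vectors and $O(n^2)$ scalars. In both modes, every played point is a convex combination of points of $\mathcal K$.

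*Remark 2.* The anchors in (2) repel the iterate. Each reset therefore contributes a negative term to the regret, and that term pays for extra mass, which slows the learner. The coupling has a similar effect. A hub gains weight only when disagreement exceeds what delay can explain, and the corrections $\varphi$ then earn enough to pay for the disagreement. Blocking is a standard device [11], and Step 4 is a form of multi-scale exponential weighting [14].

## 3 | REGRET ANALYSIS

The following assumptions are in force throughout.

**Assumption 1.** At every $x\in\mathcal K$, each loss $f=f_{i,t}$ provides a subgradient $g$ with $\|g\|\le G$ and
$$f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad\text{for all }y\in\mathcal K.$$

**Assumption 2.** The set $\mathcal K$ is compact and convex, contains $0$, and has diameter $D>0$.

**Assumption 3.** The graph is connected and $n\ge2$.

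*Remark 3.* These assumptions make the losses $G$-Lipschitz on $\mathcal K$. Adding the inequality of Assumption 1 at two points at distance $D$ gives $\mu D\le2G$. Every regret is trivially at most $nGDT$.

### 3.1 | Auxiliary lemmas

The first two lemmas concern Algorithm 1 with arbitrary inputs satisfying $\|v_t\|\le33G$. Write $h_b=H_{b+1}-H_b$. The first lemma shows that one oracle call per round is enough. Its contraction step is due to [13].

**Lemma 1.** *For all $u\in\mathcal K$,*
$$\sum_{b=1}^N\big(h_b(\zeta_b)-h_b(u)\big)\le H_1(u)+5\sum_{b=1}^N\frac{\lambda_b^2}{M_b}.\tag{6}$$
*Moreover,*
$$\sum_{b<N}\|\zeta_{b+1}-\zeta_b\|\le5\sum_{b=1}^N\frac{\lambda_b}{M_b},\qquad\sum_{b<N}M_{b+1}\|\zeta_{b+1}-\zeta_b\|\le10\sum_{b=1}^N\lambda_b.\tag{7}$$

*Proof.* In both cases $M_b\le M_{b+1}\le2M_b$, and $H_1$ attains its minimum value $0$ at $0$.

Also, $h_b$ is $\lambda_b$-Lipschitz on $\mathcal K$. This is immediate for (1). For (2), the gradient of $\Psi_{b+1}-\Psi_b$ is
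$$\sum_k\Big[\gamma m_{k,b}(c_{k,b+1}-c_{k,b})+(m_{k,b+1}-m_{k,b})(x+\gamma c_{k,b+1})\Big].$$
Since $\theta_k\le D$, its norm is at most $\gamma J_b+\gamma J_b/2$.

Let $\zeta_b^*$ minimise $H_b$ on $\mathcal K$, with value $H_b^*$. Put $\mathcal E_b(x)=\sqrt{2M_b(H_b(x)-H_b^*)}$. Strong convexity gives $M_b\|x-\zeta_b^*\|\le\mathcal E_b(x)$. For $x,x'\in\mathcal K$,
$$H_{b+1}(x')\ge H_b^*+\tfrac{M_b}2\|x'-\zeta_b^*\|^2+h_b(x)-\lambda_b\|x-\zeta_b^*\|-\lambda_b\|x'-\zeta_b^*\|.$$
Minimising over $x'$ yields
$$H_{b+1}^*\ge H_b^*+h_b(x)-\frac{\lambda_b\mathcal E_b(x)}{M_b}-\frac{\lambda_b^2}{2M_b}.\tag{8}$$
It follows that $H_{b+1}(x)-H_{b+1}^*\le(\mathcal E_b(x)+\lambda_b)^2/(2M_b)$. Hence $\mathcal E_{b+1}(x)\le2(\mathcal E_b(x)+\lambda_b)$.

We show by induction that $\mathcal E_b(\zeta_b)\le F_b$ for $b\le N$. This holds for $b=1$. Suppose that $\mathcal E_b(y)\le M_br_l$ before an oracle call. Then $\|y-\zeta_b^*\|\le r_l$, so the answer $p$ satisfies
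$$\langle\nabla H_b(y),p-y\rangle\le\langle\nabla H_b(y),\zeta_b^*-y\rangle\le H_b^*-H_b(y).$$
With $\alpha=1/(2\rho^2)$, the new point $y'$ therefore satisfies
$$H_b(y')-H_b^*\le(1-\alpha+\alpha^2\rho^2)\frac{M_br_l^2}2=\frac{M_br_{l+1}^2}2.$$
After a full block,
$$\mathcal E_b(\zeta_{b+1})\le e^{-B/(8\rho^2)}F_b\le F_b/4,$$
and this also holds when $F_b=0$. Thus $\mathcal E_{b+1}(\zeta_{b+1})\le F_b/2+2\lambda_b=F_{b+1}$, which completes the induction. The triangle inequality through $\zeta_b^*$ also gives $M_b\|\zeta_{b+1}-\zeta_b\|\le\frac54F_b$ for $b<N$.

Finally, $F_b=\sum_{s<b}2^{2-(b-s)}\lambda_s$ is a convolution with a kernel of total weight at most $4$. Since $M_b$ is nondecreasing, Young's inequality gives
$$\sum F_b\le4\sum\lambda_b,\qquad\sum\frac{F_b}{M_b}\le4\sum\frac{\lambda_b}{M_b},\qquad\sum\frac{F_b^2}{M_b}\le16\sum\frac{\lambda_b^2}{M_b}.$$
The first two bounds prove (7). The third, with Cauchy–Schwarz, gives $\sum\lambda_bF_b/M_b\le4\sum\lambda_b^2/M_b$. Summing (8) at $x=\zeta_b$ and using $H_{N+1}^*\le H_{N+1}(u)$ proves (6). ∎

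Gradient descent with step size $1/\sqrt T$ can move a distance of order $r/\sqrt T$ in $r$ rounds, and can do so repeatedly. The next lemma shows that Algorithm 1, with constant $B$, has the same order of regret but moves only about $\sqrt{r\log r/T}$ on average. This holds for all $r$ at once.

**Lemma 2.** *For all $u\in\mathcal K$ and all integers $r\ge1$,*
$$\sum_{t=1}^T\Big(\langle v_t,z_t-u\rangle-\tfrac\mu2\|z_t-u\|^2\Big)\le\mathcal R,\qquad\sum_{t=1}^T\|z_t-z_{t-r}\|\le\mathcal M(r).$$
*If $\mu>0$, these bounds hold with*
$$\mathcal R=\frac{6200BG^2}\mu\log(eT),\qquad\mathcal M(r)=\frac{175\,rG}\mu\log(eT).$$
*If $\mu=0$, they hold with*
$$\mathcal R=12\Gamma D\sqrt N,\qquad\mathcal M(r)=\min\Big\{DT,\ \min_k\Big(2\theta_kT+\frac{1800(k+1)rD^2}{\theta_k}\Big)\Big\}.$$
*In the latter case $\mathcal R\lesssim GD\sqrt{BT}$ and $\mathcal M(r)\lesssim D\sqrt{T\ell_B(r)}$.*

*Proof.* Let $\mu>0$. Then $M_b=\mu Bb$ for $b\le N$, $\lambda_b\le35GB$, and $H_1(u)\le2BG^2/\mu$. The regret bound follows from (6). The lag-$r$ sum is at most $r$ times the path length, which is bounded by (7).

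For the rest of the proof let $\mu=0$.

*Regret.* Put $Q_b=\sum_km_{k,b}\delta_{k,b}^2$. Inequality (6) reads
$$\sum_b\langle q_b,\zeta_b-u\rangle\le\Psi_{N+1}(u)-\sum_b(\Psi_{b+1}-\Psi_b)(\zeta_b)+5\sum_b\frac{\lambda_b^2}{M_b}.$$
We bound the three terms in turn.

* Since $\theta_k\delta_{k,b}\le\delta_{k,b}^2$, we have $\Psi_{N+1}(u)\le M_{N+1}D^2\le M_1D^2+\frac\gamma4\sum_bQ_b$.
* A reset moves the anchor to $\zeta_b$ and increases the mass. Hence $(\Psi_{b+1}-\Psi_b)(\zeta_b)\ge\frac\gamma2Q_b$.
* Cauchy–Schwarz gives $J_b^2\le M_bQ_b$. Hence $5\lambda_b^2/M_b\le10\Gamma^2/M_1+40\gamma^2Q_b$, and $40\gamma^2=\gamma/4$.

The terms in $Q_b$ cancel. What remains is $M_1D^2+10\Gamma^2N/M_1$. This is at most $12\Gamma D\sqrt N$, because $\Gamma\sqrt N/D\le M_1\le2\Gamma\sqrt N/D$.

*Movement.* Suppose scale $k$ resets in block $b$. Let $b'$ be the block of its previous reset, or $b'=1$ if there was none. Then $c_{k,b}=\zeta_{b'}$, and $m_{k,s}=m_{k,b}$ for $b'<s\le b$. Therefore
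$$m_{k,b}\delta_{k,b}\le\sum_{s=b'}^{b-1}m_{k,s+1}\|\zeta_{s+1}-\zeta_s\|.$$
For fixed $k$, these ranges of $s$ are disjoint. Summing over resets and scales and applying (7),
$$\sum_bJ_b\le10\sum_b\lambda_b=10\Gamma N+\tfrac18\sum_bJ_b.$$
Thus $\sum_bJ_b\le12\Gamma N$. By (3),
$$m_{k,N+1}-m_{k,1}\le\frac{\gamma\theta_k}{4D^2}\cdot12\Gamma N\le\frac{\theta_k\Gamma N}{D^2}=4^km_{k,1}.$$

Let $P_k=\sum_b\delta_{k,b}$ be the path length of anchor $k$. Since $\log(1+x)\ge x/2$ on $[0,1]$, (3) also gives
$$\log\frac{m_{k,N+1}}{m_{k,1}}\ge\frac{\gamma\theta_kP_k}{8D^2}.$$
Combining the last two displays,
$$P_k\le\frac{1280D^2\log(1+4^k)}{\theta_k}\le\frac{1800(k+1)D^2}{\theta_k}.$$
In block $b$, the output lies within $\theta_k$ of $c_{k,b+1}$. Consequently
$$\sum_t\|z_t-z_{t-r}\|\le2\theta_kT+rP_k$$
for every $k$. The bound $DT$ is trivial.

*Orders of magnitude.* We have $T/B\le N\le2T/B$, which gives the estimate for $\mathcal R$. Put
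$$s=r/B,\qquad\chi=\max\{1,\sqrt{s\log(e+s)}\},\qquad k=\lceil\log_2\chi\rceil.$$
If $2^k\le\sqrt N$, then $k$ is an available scale. Since $k+1\lesssim\log(e+s)$,
$$\mathcal M(r)\lesssim D\sqrt{BT}\,\big(2^k+s(k+1)2^{-k}\big)\lesssim\chi D\sqrt{BT}.$$
Otherwise $DT\le D\sqrt{BTN}\le2\chi D\sqrt{BT}$. In both cases the claim follows from $B\chi^2\le\ell_B(r)$. ∎

We now turn to the coupling. Define
$$Y_i=\sum_{t=1}^T\beta_{i,t}\ge0,\qquad\Phi_{i,t}=100D\sum_j\tau_{ij}w_{ij,t}.$$

**Lemma 3.** *If $|t-t'|\le2\tau_{ij}$, then $w_{ij,t'}\le2w_{ij,t}$. The inputs satisfy $\|v_{i,t}\|\le33G$. Furthermore, for every node $i$,*
$$Y_i+\Phi_{i,T+1}-\Phi_{i,1}\le\sum_{t=1}^T\sum_jw_{ij,t}\big(2a_{ij,t-\tau_{ij}}-16\eta_{ij,t}\big),\tag{9}$$
*and for every hub $j$,*
$$\sum_{t=1}^Ta_{ij,t-\tau_{ij}}\le Y_i+32\mathcal M(2\tau_{ij})+100\tau_{ij}D\log(1/p_{ij}).\tag{10}$$

*Proof.* The numbers $a$ and $\eta$ lie in $[0,D]$. The choice $\beta=D$ would increase no weight, so $\beta_{i,t}\le D$. Hence $\log w_{ij,t}$ changes by at most $0.33/\tau_{ij}$ per round. The first claim follows from $e^{0.66}<2$.

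Next, $\|\varphi_{ij,t-\tau_{ij}}\|\le2w_{ij,t-2\tau_{ij}}\le4w_{ij,t}$. Summing over $j$ gives $\|v_{i,t}\|\le G+32G$. In particular, Lemma 2 applies at every node.

For (9), let $w'_{ij}$ be the updated weights computed with $\beta=0$, and let $\Phi'$ be their potential. For $x,y\in[0,1]$,
$$e^{x-y}-1=e^{-y}(e^x-1)-(1-e^{-y})\le2x-y/2.$$
Therefore
$$\Phi'-\Phi_{i,t}\le\sum_jw_{ij,t}\big(2a_{ij,t-\tau_{ij}}-16\eta_{ij,t}\big).$$
The inequality $e^x-1\ge x$ gives
$$\Phi'-\Phi_{i,t+1}\ge\beta_{i,t}\sum_jw_{ij,t+1}=\beta_{i,t}.$$
The equality holds because the new weights sum to $1$ whenever $\beta_{i,t}>0$. Subtracting and summing over $t$ proves (9).

For (10), take logarithms in $w_{ij,T+1}\le1$ and use $\sum_t\eta_{ij,t}\le\mathcal M(2\tau_{ij})$. ∎

The last lemma bounds disagreement. The quantity $Y_i$ may be large, but it appears with a negative sign in the regret of the local learners.

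**Lemma 4** (Network error). *For every node $i$ and hub $j$,*
$$\sum_{t=1}^T\|z_{i,t}-\bar x_{j,t}\|\le Y_i+U_{ij},\tag{11}$$
*where*
$$U_{ij}=33\mathcal M(2\tau_{ij})+100\tau_{ij}D\log(e/p_{ij}).\tag{12}$$
*Moreover,*
$$\sum_{i,t}\big(f_{i,t}(z_{i,t})-f_{i,t}(x^*)\big)\le n\mathcal R+2G\sum_i\Phi_{i,1}-2G\sum_iY_i.\tag{13}$$

*Proof.* Inside each term we write $\tau$ for $\tau_{ij}$. We have
$$\|z_{i,t}-\bar x_{j,t}\|\le\|z_{i,t}-z_{i,t-\tau}\|+a_{ij,t}.$$
The first terms sum to at most $\mathcal M(\tau)\le\mathcal M(2\tau)$. The terms $a_{ij,t}$ with $t\le T-\tau$ are bounded by (10), and the others sum to at most $\tau D$. This proves (11).

By (4) and (5), $\sum_i\varphi_{ij,t}=0$ and $\sum_i\hat w_{ij,t}(\hat z_{ij,t}-\bar x_{j,t})=0$. Hence, for every $j$ and $t\in[T]$,
$$\sum_i\Big(\langle\varphi_{ij,t},\hat z_{ij,t}-x^*\rangle-\hat w_{ij,t}a_{ij,t}\Big)=0.\tag{14}$$

Sum (14) over $j$ and $t$. By Lemma 3, each summand with $t>T-\tau$ is at most $2D\hat w_{ij,t}\le4Dw_{ij,T+1}$. Such summands total at most $\frac1{25}\sum_i\Phi_{i,T+1}$. The summands with $t\le T-\tau$ therefore total at least $-\frac1{25}\sum_i\Phi_{i,T+1}$.

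In these remaining summands, replace $\hat z_{ij,t}=z_{i,t-\tau}$ by $z_{i,t+\tau}$. Each changes by at most $2\hat w_{ij,t}\eta_{ij,t+\tau}$. Shifting time by $\tau$, we obtain
$$\mathcal W:=\sum_{i,j}\sum_{t=1}^T\langle\varphi_{ij,t-\tau},z_{i,t}-x^*\rangle\ge\sum_{i,j}\sum_{t=1}^Tw_{ij,t-2\tau}\big(a_{ij,t-\tau}-2\eta_{ij,t}\big)-\frac1{25}\sum_i\Phi_{i,T+1}.$$
The terms with $t\le\tau$ may be included because they vanish on the left and are nonpositive on the right.

By Lemma 3,
$$w_{ij,t-2\tau}\big(a_{ij,t-\tau}-2\eta_{ij,t}\big)\ge\tfrac14w_{ij,t}\big(2a_{ij,t-\tau}-16\eta_{ij,t}\big).$$
Now (9) gives $\mathcal W\ge\frac14\sum_i(Y_i-\Phi_{i,1})$. By Assumption 1, the definition of $v_{i,t}$ and Lemma 2, the left side of (13) is at most $n\mathcal R-8G\mathcal W$. This proves (13). ∎

### 3.2 | Regret bound

The following three theorems hold on every connected graph and for every loss sequence, including adaptively chosen ones. The integer $B\in[12\rho^2,T]$ is arbitrary.

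**Theorem 1.** *Let $\mu=0$. In tree mode, Algorithm 2 satisfies*
$$R(T)\lesssim nGD\sqrt{BT},\qquad\max_jR^j(T)\lesssim nGD\sqrt{T\big(B+\Delta\log(e+\Delta/B)\big)}.$$

*Proof.* Put $X_i=\sum_t\|z_{i,t}-\bar x_t\|$. If $X_i\le2U$, node $i$ always plays $z_{i,t}$. If $X_i>2U$, then (11) gives $X_i\le Y_i+X_i/2$, so $X_i\le2Y_i$. In either case,
$$\sum_t\|x_{i,t}-z_{i,t}\|\le2Y_i.$$
We have $\Phi_{i,1}\le100BD$. The Lipschitz property and (13) therefore give
$$R(T)\le n\mathcal R+200nGDB.\tag{15}$$

The playing rule also ensures $\sum_t\|x_{j,t}-\bar x_t\|\le2U$ for every $j$. With (11), this gives $\sum_t\|x_{j,t}-z_{i,t}\|\le Y_i+3U$ for all $i$ and $j$. By (13),
$$R^j(T)\le n\mathcal R+200nGDB+3nGU.\tag{16}$$

The nominal bound follows from (15), Lemma 2 and $B\le\sqrt{BT}$. For the global bound, Lemma 2 and (12) give
$$U\lesssim D\sqrt{T\ell_B(\Delta)}+D\ell_B(\Delta).$$
If $\ell_B(\Delta)\le T$, the claim follows from (16). Otherwise it follows from the trivial bound $nGDT$. ∎

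**Theorem 2.** *Let $\mu>0$. In tree mode, Algorithm 2 satisfies*
$$R(T)\lesssim\frac{nBG^2}\mu\log(eT),\qquad\max_jR^j(T)\lesssim\frac{n(B+\Delta)G^2}\mu\log(eT).$$

*Proof.* The derivations of (15) and (16) did not use $\mu=0$. Insert the values from Lemma 2 and use $D\le2G/\mu$. This gives the nominal bound. If $\Delta\le T$, then $\log(e/p)\lesssim\log(eT)$, so $U\lesssim\Delta G\log(eT)/\mu$ and the global bound follows. If $\Delta>T$, the trivial bound $nGDT\le2n\Delta G^2/\mu$ suffices. ∎

*Remark 4.* With $B=\lceil12\rho^2\rceil$, the rates are $n\rho^2\log T$ and $n(\rho^2+\Delta)\log T$. For constant $\rho$, both match known lower bounds. When all nodes receive the same loss, $R(T)/n$ is at least the regret of the averaged decision. That regret is $\Omega(\log T)$ in the worst case, and $\Omega(\sqrt T)$ if $\mu=0$ [5]. The global lower bound of [8] has order $n\Delta\log T$ on a cycle.

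**Theorem 3.** *In all-pairs mode, one run of Algorithm 2 satisfies the following for all assignments $\pi$ simultaneously. Write $\tau_i=1+\operatorname{dist}(i,\pi(i))$ and $n_i=n_{i\pi(i)}$. Then*
$$R^\pi(T)\lesssim GD\sum_{i=1}^n\Big(\sqrt{T\ell_B(\tau_i)}+\tau_i\log(2n_i)\Big)\qquad\text{if }\mu=0,$$
$$R^\pi(T)\lesssim\frac{G^2}\mu\sum_{i=1}^n\Big((B+\tau_i)\log(eT)+\tau_i\log(2n_i)\Big)\qquad\text{if }\mu>0.$$

*Proof.* We have $n_{ij}\ge\tau_{ij}$. Also, $n_{ij}\ge k$ when $j$ is the $k$th closest node to $i$. Hence
$$\sum_jp_{ij}\le\sum_j\tau_{ij}p_{ij}\le\sum_{k\ge1}\frac1{2k^2}<1.$$
So the priors are admissible, and $\Phi_{i,1}\le100D$. Since $x_{j,t}=\bar x_{j,t}$, inequalities (11) and (13) give
$$R^\pi(T)\le n\mathcal R+200nGD+G\sum_iU_{i\pi(i)}.$$
Now apply Lemma 2 and $\log(e/p_{ij})\le3\log(2n_{ij})$. When $\mu>0$, also use $D\le2G/\mu$. ∎

### 3.3 | Lower bound and exact trade-off

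We now show that the logarithm in Theorem 1 is necessary. In this part an algorithm may use shared randomness, see its entire local losses, compute without limit, and send messages of any size.

The construction uses two distant groups of nodes. In each block, the first group is rewarded for moving in a new direction. With probability one half, the second group penalises that direction. Small nominal regret forces the first group to move before it can learn whether there is a penalty.

**Theorem 4.** *Let $S,S'\subset V$ each contain $s\ge1$ nodes, with $\operatorname{dist}(i,j)\ge r$ for all $i\in S$ and $j\in S'$, where $r\ge1$ is an integer. Let $N=\lfloor T/r\rfloor\ge2$ and*
$$\mathcal K=\{x\in\mathbb R^N:\ x\ge0,\ \|x\|\le D/\sqrt2\}.$$
*Consider fixed sequences of linear losses with gradients of norm at most $G$.*

*(a) Every algorithm has $\mathbb ER^j(T)\ge\frac14sGD\sqrt{rT}$ for some sequence and some $j\in S$.*

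*(b) Let $2\le L\le N$. Suppose an algorithm satisfies, on every sequence,*
$$\mathbb ER(T)\le\tfrac1{90}e^{-2L}sGD\sqrt{rT}.\tag{17}$$
*Then for some sequence and some $j\in S$,*
$$\mathbb ER^j(T)\ge\tfrac1{350}sGD\sqrt{LrT}.$$

*Both conclusions also hold with $R^\pi$ in place of $R^j$, for any $\pi$ that fixes each node of $S$ and maps $S'$ bijectively onto $S$.*

*Proof.* By scaling, take $G=1$ and $D=\sqrt2$. Form $N$ blocks of $r$ rounds, and note that $r\sqrt N\ge\sqrt{rT/2}$. All losses not specified below are zero.

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{0,1\}$. The bit $\xi_b$ will appear only in the losses of $S'$ during block $b$. The decisions of $S$ in block $b$ are therefore independent of $\xi_b$. It suffices to prove the bounds on average over $\xi$ and over $j\in S$.

(a) This is the usual delay argument [8, 15]. In block $b$, give each node of $S'$ the loss $(2\xi_b-1)x^{(b)}$. The decisions of any node of $S$ have expected loss zero. The feasible comparator $u^{(b)}=(1-\xi_b)/\sqrt N$ has expected total loss $-sr\sqrt N/2$. This proves (a).

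(b) Put
$$\kappa=L/N\le1,\qquad\varepsilon_b=\tfrac14e^{-\kappa(N-b)},\qquad\Sigma_k=\Big(\sum_{b\le k}\varepsilon_b^2\Big)^{1/2}.$$
For $k\in[N]$, define the instance $I_k$ as follows. In each block $b\le k$,
$$f_{i,t}(x)=-\varepsilon_bx^{(b)}\quad(i\in S),\qquad f_{i,t}(x)=\xi_bx^{(b)}\quad(i\in S').$$

Let $\omega_b\ge0$ be the expectation of $x_{i,t}^{(b)}$ under $I_N$, averaged over $i\in S$ and over the rounds $t$ of block $b$. By causality, the same value is obtained under every $I_k$ with $k\ge b$. Put $Z_k=\sum_{b\le k}\varepsilon_b\omega_b\ge0$.

*Step 1: small nominal regret forces $Z_k$ to be large.* Under $I_k$, the nodes of $S'$ suffer nonnegative losses. The expected total loss of the network is therefore at least $-srZ_k$.

Take the comparator $u^{(b)}=(1-\xi_b)\varepsilon_b/\Sigma_k$ for $b\le k$, with all other coordinates zero. It is feasible, it is never penalised, and its expected total loss is $-sr\Sigma_k/2$. Hence
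$$Z_k\ge\frac{\Sigma_k}2-\frac{\mathbb ER(T)}{sr}.$$

Suppose $k\ge1/\kappa$. The last $\lceil1/\kappa\rceil$ of the numbers $\varepsilon_1,\dots,\varepsilon_k$ are each at least $\varepsilon_k/e$. Thus $\Sigma_k\ge\varepsilon_k/(e\sqrt\kappa)$. On the other hand, (17) gives
$$\frac{\mathbb ER(T)}{sr}\le\frac{e^{-2L}\sqrt N}{45}\le\frac{e^{-L}}{16e\sqrt\kappa}\le\frac{\varepsilon_k}{4e\sqrt\kappa}.$$
Here we used $e^{-L}\le L^{-1/2}$, $16e<45$ and $\varepsilon_k\ge e^{-L}/4$. Therefore
$$\frac{Z_k}{\varepsilon_k}\ge\frac1{4e\sqrt\kappa}\qquad\text{whenever }1/\kappa\le k\le N.\tag{18}$$

*Step 2: the nodes of $S$ must move.* Since $1/\kappa\le N/2$, inequality (18) covers at least $N/2$ indices. Summation by parts gives
$$\sum_{b=1}^N\omega_b=\sum_{k<N}Z_k\Big(\frac1{\varepsilon_k}-\frac1{\varepsilon_{k+1}}\Big)+\frac{Z_N}{\varepsilon_N}\ge(1-e^{-\kappa})\sum_{k=1}^N\frac{Z_k}{\varepsilon_k}\ge\frac\kappa2\cdot\frac N2\cdot\frac1{4e\sqrt\kappa}=\frac{\sqrt{LN}}{16e}.$$

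*Step 3: this movement causes global regret.* Use the instance $I_N$ and the comparator $0$. By the independence noted above and $\varepsilon_b\le1/4$,
$$\frac1s\sum_{j\in S}\mathbb ER^j(T)\ge sr\sum_b\big(\tfrac12-\varepsilon_b\big)\omega_b\ge\frac{sr\sqrt{LN}}{64e}\ge\frac{sGD\sqrt{LrT}}{128e}.$$
Since $128e<350$, part (b) follows.

In both constructions, $\mathbb ER^\pi(T)$ equals the average of $\mathbb ER^j(T)$ over $j\in S$. This proves the last statement. ∎

Call a graph *$\nu$-separated* if it contains two sets of at least $\nu n$ nodes at distance at least $\nu\Delta$ from each other.

Let $\mathcal V(A)$ be the best global regret compatible with nominal regret $nGD\sqrt{AT}$. Precisely, it is the infimum of the numbers $v$ with the following property. For every set $\mathcal K$ satisfying Assumption 2, in any dimension, some algorithm guarantees
$$\mathbb ER(T)\le nGD\sqrt{AT}\qquad\text{and}\qquad\max_j\mathbb ER^j(T)\le v$$
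on every fixed sequence satisfying Assumption 1 with $\mu=0$.

**Theorem 5** (Exact trade-off). *There is an absolute constant $C_0$ such that the following holds. On every $\nu$-separated graph, for $C_0\le A\le\Delta$ and $T\ge2\Delta\log(e\Delta)$,*
$$\mathcal V(A)=\Theta\Big(nGD\sqrt{\Delta T\log(e\Delta/A)}\Big).$$
*The constant in the lower bound depends only on $\nu$. The upper bound holds on every connected graph, with an absolute constant.*

*Proof.* Let $C_1\ge1$ be the constant in the nominal bound of Theorem 1, and put $C_0=12C_1^2$. Apply Theorem 1 with $\rho=1$ and $B=\lfloor A/C_1^2\rfloor$. The nominal constraint is met, and $\ell_B(\Delta)\lesssim\Delta\log(e\Delta/A)$. This proves the upper bound.

For the lower bound, take $s=\lceil\nu n\rceil$, $r=\lceil\nu\Delta\rceil$ and
$$L=\tfrac12\log\Big(\tfrac1{90}\nu^{3/2}\sqrt{\Delta/A}\Big).$$
The nominal constraint then implies (17). We also have $\lfloor T/r\rfloor\ge2$ and $L\le\frac14\log\Delta\le\lfloor T/r\rfloor$. Apply Theorem 4(b) if $L\ge2$, and Theorem 4(a) otherwise. In both cases,
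$$\mathcal V(A)\gtrsim\nu^{3/2}nGD\sqrt{\Delta T\max\{1,L\}}.$$
Finally, $L$ differs from $\frac14\log(\Delta/A)$ by a constant depending only on $\nu$. So $\max\{1,L\}$ is at least a $\nu$-dependent positive multiple of $\log(e\Delta/A)$. ∎

*Remark 5.* Up to constant factors, Theorem 5 covers the whole range of $A$. Values below a small constant are infeasible by Remark 4. At $A=\Delta$, the unconstrained optimum of Theorem 4(a) is already reached.

Trade-offs involving the square root of a logarithm are known for one learner that competes with two benchmarks [16, 17]. Here the benchmark is the same for both regrets, and the conflict comes from the distance between nodes.

## 4 | COMPARISONS

The comparisons in this section concern proved worst-case guarantees. We report no simulations. We treat $G$, $D$, $\mu$ and $\rho$ as constants and take $T$ large.

### 4.1 | Comparison with earlier algorithms

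Suppose an algorithm freezes all decisions on common blocks of length $b$. Give all nodes the same linear loss, with a fresh random sign in each block. The nominal regret is then $\Omega(n\sqrt{bT})$.

On a cycle, the accelerated algorithm of [8] uses blocks of length $\Theta(n\log n)$. The rates for convex losses on the cycle are as follows.

| Method | Nominal regret | Global regret |
|---|---|---|
| Isolated learners | $\Theta(n\sqrt T)$ | $\Theta(nT)$ |
| Accelerated gossip [8] | $\Omega(n^{3/2}\sqrt{T\log n})$ | $O(n^{3/2}\sqrt{T\log n})$ |
| Tree mode, $B=\Theta(1)$ | $\Theta(n\sqrt T)$ | $\Theta(n^{3/2}\sqrt{T\log n})$ |
| Tree mode, $B=\Theta(n)$ | $\Theta(n^{3/2}\sqrt T)$ | $\Theta(n^{3/2}\sqrt T)$ |

The third row keeps the global guarantee of [8] and reduces the nominal regret by a factor of order at least $\sqrt{n\log n}$. By Theorem 5, neither of the last two rows can be improved in one column without worsening the other.

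On a general graph, the Chebyshev argument of [18] gives $\Delta\lesssim(1-\sigma_2)^{-1/2}\log n$. Hence the global bound of Theorem 2 is never of larger order than that of [8], while its nominal bound does not depend on the graph. The communication primitives differ: tree mode sends a constant number of vectors per link along a spanning tree, whereas [8] multiplies by a prescribed mixing matrix.

### 4.2 | Comparison across topologies and distances

Paths, cycles, and grids or tori of fixed dimension are $\nu$-separated with $\nu$ independent of $n$. Theorem 5 therefore settles the trade-off on all of them.

On a cycle, Theorem 3 is also sharp at intermediate distances. Let $B\le r\le n/4$ and $T\ge2r\log^2(er)$. Lay out $\lfloor n/(4r)\rfloor$ consecutive groups of four arcs, each arc containing $r$ nodes. Let $S$ consist of the first arc of each group, and $S'$ of the third. Let $\pi$ shift $S'$ onto $S$ by $2r$ positions and fix all other nodes.

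Then $s\ge n/8$. Apply Theorem 4 as in the proof of Theorem 5. Every algorithm with nominal regret $O(n\sqrt{BT})$ has worst-case regret
$$R^\pi(T)=\Omega\big(n\sqrt{rT\log(er/B)}\big).$$
All-pairs mode has that nominal regret, and it attains this order for all such $r$ simultaneously.

## 5 | CONCLUSION

For convex losses, nominal and global regret are conflicting objectives. We determined their trade-off up to constant factors on every graph with two large distant parts. Optimal nominal regret costs a factor $\sqrt{\log\Delta}$ in global regret, and optimal global regret costs a factor $\sqrt\Delta$ in nominal regret. For strongly convex losses, both optimal rates are attained together. The algorithms need one subgradient and one local linear optimisation per node and round. A variant with larger messages gives distance-dependent guarantees for every assignment of losses to nodes.

Two questions remain open. The lower bound uses dimension of order $T/\Delta$, so the trade-off in fixed dimension may be milder. Also, the upper bounds hold on graphs without large distant parts, such as expanders, but we do not know the exact trade-off there.
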